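# A Short Proof of the Conditions for the Simplification of ORTHODIR, ORTHOMIN, and ORTHORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Faber and Manteuffel determined when the generalized conjugate-gradient algorithm ORTHODIR reduces to a short recurrence for every complex starting vector, and Joubert and Young did the same for ORTHOMIN and ORTHORES. We give a short, self-contained proof of these results under their original hypotheses. With $A$ the nonsingular coefficient matrix and $Z$ the auxiliary matrix, these are that $ZA$ is definite and, for ORTHOMIN and ORTHORES, that $Z$ is definite too. Neither matrix need be Hermitian. Necessity is obtained by perturbing the starting vector in a single recurrence coefficient, without eigenvectors, restrictions to invariant subspaces, or the theory of normal matrices.

## 1. INTRODUCTION

Let $A$ be a nonsingular complex $N\times N$ matrix, and consider the system

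$$Au=b. \tag{1.1}$$

Young and Jea [11] described three extensions of the conjugate-gradient method of Hestenes and Stiefel [6] to such systems, called ORTHODIR, ORTHOMIN, and ORTHORES. Each depends on an auxiliary matrix $Z$. Starting from $v=r^{(0)}=b-Au^{(0)}$, each builds bases of the Krylov spaces

$$K_n(v)=\operatorname{span}\{v,Av,\dots,A^{n-1}v\},\qquad K_0(v)=\{0\}. \tag{1.2}$$

A matrix $M$ is called *definite* if $x^*Mx\ne0$ for every nonzero $x\in\mathbb C^N$. We always assume that $H=ZA$ is definite. For ORTHOMIN and ORTHORES we assume that $Z$ is definite as well.

A new basis vector ordinarily depends on all of its predecessors, and one asks when a fixed number of them suffices for every $v\in\mathbb C^N$. For an integer $s\ge0$, the relevant condition is

$$(ZAZ^{-1})^*=P(A)\quad\text{for some polynomial }P\text{ of degree at most }s. \tag{1.3}$$

Let $\bar d(A)$ denote the degree of the minimal polynomial of $A$. Faber and Manteuffel proved that $s+1$ old vectors suffice for ORTHODIR exactly when (1.3) holds or $\bar d(A)\le s+2$. They treated Hermitian positive definite (HPD) matrices $H$ in [4] and definite $H$ in [5]; see Voevodin [10] for related work. Joubert and Young [7] characterized the corresponding cases for ORTHOMIN and ORTHORES. Their main theorem [7, Theorem 5.8] says that when $\bar d(A)>s+2$, the simplification of each of the three methods is equivalent to (1.3).

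The difficulty is to show that (1.3) is necessary. Joubert and Young compress the adjoint of $A$ to small invariant subspaces, extract eigenvectors one at a time, deduce normality, and then bound the degree of $P$. They take the structure theory of normal matrices, and the ORTHODIR theorem itself, from [5].

Easier arguments have since been sought for HPD $H$; Liesen and Strakoš [9] review the problem. Liesen and Saylor [8] and Faber, Liesen, and Tichý [3] studied reduction to banded Hessenberg form, a hypothesis which also constrains the last step of the orthogonalization. The work closest to ours is that of Faber, Liesen, and Tichý [2], who gave two new necessity proofs for the HPD case. They work within cyclic subspaces and then pass to the whole space.

Our argument allows the starting vector to move in every direction of $\mathbb C^N$. The first variation of one recurrence coefficient has a linear part and a conjugate-linear part, and these must vanish separately. The linear part shows directly that the adjoint of $A$ maps a generic $v$ into $K_{s+1}(v)$. No subspaces have to be reassembled, the last step needs no separate treatment, and non-Hermitian $H$ costs nothing extra. The necessity argument consists of Lemmas 4.1–4.3 and serves all three methods.

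Several ingredients come from earlier work. The choice of coefficient, the intermediate goal just described, and the sufficiency proof are found in [4, 5, 7]. Lemma 4.3 combines a shift of the starting vector, used in [2] to prove commutativity, with a limiting argument familiar from the study of locally linearly dependent operators; see Brešar and Šemrl [1]. Lemma 5.1 collects facts from [7, 11]. All of these are proved below. The contribution here is the route through Lemmas 4.1 and 4.2.

Sections 2 and 3 define the algorithms and the classes of matrices for which they simplify. Section 4 proves the results for ORTHODIR, and Section 5 deduces the theorem of Joubert and Young.

## 2. ORTHODIR

We use the notation of [7]. Put

$$(x,y)=x^*y,\qquad \langle x,y\rangle=(x,Hy),\qquad A^\dagger=(HAH^{-1})^*=(ZAZ^{-1})^*. \tag{2.1}$$

Then $\langle x,Ay\rangle=\langle A^\dagger x,y\rangle$, and (1.3) reads $A^\dagger=P(A)$. This equation implies that $A$ and $A^\dagger$ commute, so (1.3) is what [7] calls normality with normal degree $n(A)\le s$. For a subspace $E$, we write $\langle E,y\rangle=0$ if $\langle x,y\rangle=0$ for all $x\in E$, and similarly with the arguments reversed. The order matters, since $H$ need not be Hermitian.

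If $X$ has linearly independent columns, then the Gram matrix $X^*HX$ is definite and hence nonsingular. Consequently, for any subspace $E$ and vector $y$, there are unique $e,e'\in E$ such that

$$\langle E,y-e\rangle=0,\qquad \langle y-e',E\rangle=0. \tag{2.2}$$

Let $d(v)$ be the dimension of the span of $v,Av,A^2v,\dots$. The set

$$\Omega_k=\{v\in\mathbb C^N: d(v)\ge k\} \tag{2.3}$$

is open, and it is nonempty exactly when $k\le\bar d(A)$. Indeed, $d(v)\le\bar d(A)$, with equality unless $\psi(A)v=0$ for a proper monic divisor $\psi$ of the minimal polynomial. These exceptions form finitely many proper subspaces, which cannot cover $\mathbb C^N$.

The direction vectors of ORTHODIR are

$$q^{(0)}=v,\qquad q^{(n+1)}=Aq^{(n)}+\sum_{i=0}^{n}\beta_{n+1,i}\,q^{(i)}, \tag{2.4}$$

where the coefficients make $\langle q^{(i)},q^{(n+1)}\rangle=0$ for $i\le n$. By (2.2) and induction, for $n<d(v)$ the vector $q^{(n)}$ is the unique solution of

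$$q^{(n)}\in A^nv+K_n(v),\qquad \langle K_n(v),q^{(n)}\rangle=0. \tag{2.5}$$

Thus $q^{(0)},\dots,q^{(n)}$ is a basis of $K_{n+1}(v)$. Moreover, every $y\in K_{n+1}(v)$ with $\langle K_n(v),y\rangle=0$ is a multiple of $q^{(n)}$.

The truncated method ORTHODIR$(s+1)$ omits the terms with $i<n-s$ from (2.4). The coefficients $\beta_{n+1,i}$ solve a nonsingular lower triangular system with right-hand sides $-\langle q^{(i)},Aq^{(n)}\rangle$. Hence the omitted terms are all zero exactly when

$$\langle q^{(i)},Aq^{(n)}\rangle=0\qquad\text{for }0\le i<n-s. \tag{2.6}$$

We write $A\in\mathrm{OD}(s+1,H)$, or ORTHODIR$(s+1)\equiv$ ORTHODIR, if (2.6) holds for all $v$ and all $n\le d(v)-2$. If it holds for all $v$ and all $n\le d(v)-1$, we write $A\in\widetilde{\mathrm{OD}}(s+1,H)$. These are the classes of [7], with the index $n$ shifted by one.

**THEOREM 2.1.** *Let $A$ be nonsingular, let $H=ZA$ be definite, and let $s\ge0$. Then*

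(1) *$A\in\mathrm{OD}(s+1,H)$ if and only if $\bar d(A)\le s+2$ or* (1.3) *holds;*

(2) *$A\in\widetilde{\mathrm{OD}}(s+1,H)$ if and only if $\bar d(A)\le s+1$ or* (1.3) *holds.*

Part (1) is the theorem of Faber and Manteuffel [5], and part (2) is [7, Theorem 2.2]. We prove them together in Section 4.

## 3. ORTHOMIN AND ORTHORES

Let both $Z$ and $H$ be definite. We record only the recurrences for the residuals and directions, since the residual $r^{(n)}=b-Au^{(n)}$ determines the iterate. For ORTHOMIN they are

$$p^{(n)}=r^{(n)}+\sum_{i=0}^{n-1}\alpha_{n,i}\,p^{(i)},\qquad r^{(n+1)}=r^{(n)}-\lambda_nAp^{(n)},\qquad \lambda_n=\frac{(p^{(n)},Zr^{(n)})}{\langle p^{(n)},p^{(n)}\rangle}, \tag{3.1}$$

where the $\alpha_{n,i}$ make $\langle p^{(i)},p^{(n)}\rangle=0$ for $i<n$. For ORTHORES they are

$$w^{(n)}=Ar^{(n)}-\sum_{i=0}^{n}\sigma_{n+1,i}\,r^{(i)},\qquad r^{(n+1)}=-\frac{w^{(n)}}{\tau_n},\qquad \tau_n=\sum_{i=0}^n\sigma_{n+1,i}, \tag{3.2}$$

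where the $\sigma_{n+1,i}$ make $(r^{(i)},Zw^{(n)})=0$ for $i\le n$. Lemma 5.1 will show that neither process breaks down for $n<d(v)$.

The methods ORTHOMIN$(s)$ and ORTHORES$(s)$ omit the terms with $i<n-s$. The coefficients again solve lower triangular systems, so the omitted terms are all zero exactly when, respectively,

$$\langle p^{(i)},r^{(n)}\rangle=0\qquad\text{for }0\le i<n-s, \tag{3.3}$$

$$\langle r^{(i)},r^{(n)}\rangle=0\qquad\text{for }0\le i<n-s. \tag{3.4}$$

We write $A\in\mathrm{OM}(s,H)$, or ORTHOMIN$(s)\equiv$ ORTHOMIN, if (3.3) holds for all $v$ and all $n<d(v)$. In the same way, (3.4) defines $A\in\mathrm{OR}(s,H)$, or ORTHORES$(s)\equiv$ ORTHORES.

## 4. CHARACTERIZATION OF $\mathrm{OD}(s+1,H)$ AND $\widetilde{\mathrm{OD}}(s+1,H)$

In this section only $H$ is assumed definite. For $v\in\Omega_{s+2}$, let $\phi_v$ be the monic polynomial of degree $s+1$ with $q^{(s+1)}=\phi_v(A)v$. It is determined by

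$$\langle K_{s+1}(v),\phi_v(A)v\rangle=0. \tag{4.1}$$

Its coefficients solve a linear system with a nonsingular Gram matrix, so they depend continuously on $v$.

**LEMMA 4.1.** *Every nonempty open set $\Omega\subseteq\Omega_{s+2}$ has a nonempty open subset on which $\phi_v(A)$ is nonsingular.*

*Proof.* For each eigenvalue $\lambda$ of $A$, let

$$G_\lambda(x,v)=\det\big[\langle A^jx,\,A^k(A-\lambda I)v\rangle\big]_{j,k=0}^{s}.$$

This is a polynomial in the entries of $\bar x$ and $v$. It is not the zero polynomial, because for $v\in\Omega_{s+2}$ and $x=(A-\lambda I)v$ it is the Gram determinant of the independent vectors $x,Ax,\dots,A^sx$. The substitution $(\bar x,v)=(\xi-i\eta,\ \xi+i\eta)$ is an invertible linear change of variables. Therefore $G_\lambda(v,v)$ is a nonzero polynomial in $\xi=\operatorname{Re}v$ and $\eta=\operatorname{Im}v$. It follows that $\prod_\lambda G_\lambda(v,v)\ne0$ on a nonempty open subset of $\Omega$.

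If $\phi_v(A)$ is singular, then $\phi_v(\zeta)=(\zeta-\lambda)\psi(\zeta)$ for some eigenvalue $\lambda$ and some monic $\psi$ of degree $s$. By (4.1), the coefficients of $\psi$ form a null vector of the matrix defining $G_\lambda(v,v)$. Hence $v$ is outside that subset. ∎

The next lemma is the main step.

**LEMMA 4.2.** *Suppose that $\langle w,A\phi_w(A)w\rangle=0$ for all $w$ in an open set $\Omega\subseteq\Omega_{s+2}$. If $v\in\Omega$ and $\phi_v(A)$ is nonsingular, then $A^\dagger v\in K_{s+1}(v)$.*

*Proof.* By (2.2) there is a polynomial $P$ of degree at most $s$ such that $C=A^\dagger-P(A)$ satisfies $\langle Cv,K_{s+1}(v)\rangle=0$. We show that $Cv=0$.

For every $w\in\Omega$, the hypothesis and (4.1) give

$$\langle Cw,\phi_w(A)w\rangle=\langle w,A\phi_w(A)w\rangle-\langle P(A)w,\phi_w(A)w\rangle=0. \tag{4.2}$$

Since $K_{s+1}(v)$ and $\phi_v(A)v$ span $K_{s+2}(v)$, the case $w=v$ yields $\langle Cv,K_{s+2}(v)\rangle=0$. In particular, $\langle Cv,\phi_w(A)v\rangle=0$ for every $w\in\Omega$.

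Now let $w=v+th$, where $h\in\mathbb C^N$ is arbitrary and $t\ne0$ is a small complex number. Equation (4.2) becomes

$$t\,\langle Cv,\phi_w(A)h\rangle+\bar t\,\langle Ch,\phi_w(A)w\rangle=0.$$

Divide by $t$, and let $t\to0$ first along the real axis and then along the imaginary axis. We obtain

$$\langle Cv,\phi_v(A)h\rangle\pm\langle Ch,\phi_v(A)v\rangle=0$$

with both signs, so $\langle Cv,\phi_v(A)h\rangle=0$. The choice $h=\phi_v(A)^{-1}Cv$ gives $\langle Cv,Cv\rangle=0$, and hence $Cv=0$. ∎

It remains to see that one polynomial serves for all vectors.

**LEMMA 4.3.** *Let $B$ be a matrix such that $Bw\in K_{s+1}(w)$ for all $w$ in a nonempty open set $\Omega\subseteq\Omega_{s+2}$. Then $B=P(A)$ for a polynomial $P$ of degree at most $s$.*

*Proof.* Fix $v\in\Omega$, write $Bv=P(A)v$ with $\deg P\le s$, and put $C=B-P(A)$. Then $Cv=0$, and $Cw\in K_{s+1}(w)$ for all $w\in\Omega$. Choose $\varepsilon>0$ so that $v_z=v+zAv$ lies in $\Omega$ for $0<|z|<\varepsilon$. We have

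$$\bigcap_{0<|z|<\varepsilon}K_{s+1}(v_z)=\{0\}. \tag{4.3}$$

Indeed, a vector in the intersection equals $f(A)v$ with $\deg f\le s+1$, and $f$ is unique because $d(v)\ge s+2$. Membership in $K_{s+1}(v_z)$ forces $f(-1/z)=0$. Thus $f$ has infinitely many roots and is zero.

Since $CAv=z^{-1}Cv_z\in K_{s+1}(v_z)$ for every such $z$, (4.3) gives $CAv=0$. Hence $Cv_z=0$. For any $h\in\mathbb C^N$ and all small $t\ne0$, it follows that

$$Ch=t^{-1}C(v_z+th)\in K_{s+1}(v_z+th).$$

Let $t\to0$. Linear dependence is preserved in the limit, and $v_z,\dots,A^sv_z$ are independent, so $Ch\in K_{s+1}(v_z)$. By (4.3) again, $Ch=0$. Thus $C=0$. ∎

**THEOREM 4.4.** *Let $H$ be definite. If $\langle q^{(0)},Aq^{(s+1)}\rangle=0$ for all starting vectors in some nonempty open subset of $\Omega_{s+2}$, then* (1.3) *holds.*

*Proof.* By Lemmas 4.1 and 4.2, $A^\dagger v\in K_{s+1}(v)$ on a nonempty open subset of $\Omega_{s+2}$. Apply Lemma 4.3 with $B=A^\dagger$. ∎

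*Proof of Theorem 2.1.* Put $k=s+3$ in part (1) and $k=s+2$ in part (2). If $\bar d(A)<k$, then the definition of the class involves only indices $n\le s$, for which (2.6) is vacuous.

If (1.3) holds and $i<n-s$, then $P(A)q^{(i)}\in K_{i+s+1}(v)\subseteq K_n(v)$. By (2.5),

$$\langle q^{(i)},Aq^{(n)}\rangle=\langle P(A)q^{(i)},q^{(n)}\rangle=0,$$

so $A$ belongs to both classes.

Conversely, suppose that $A$ belongs to the class in question and that $\bar d(A)\ge k$. Then (2.6) holds with $i=0$ and $n=s+1$ for all $v$ in the nonempty open set $\Omega_k\subseteq\Omega_{s+2}$. Theorem 4.4 gives (1.3). ∎

## 5. CHARACTERIZATION OF $\mathrm{OM}(s,H)$ AND $\mathrm{OR}(s,H)$

Assume again that $Z$ and $H$ are both definite. Fix $v=r^{(0)}\ne0$, and write $K_n=K_n(v)$ and $d=d(v)$. Let $\tilde q^{(n)}$ be the vectors (2.4) formed with $(x,Zy)$ in place of $\langle x,y\rangle$. These are the vectors that define $\widetilde{\mathrm{OD}}(s+1,Z)$.

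**LEMMA 5.1.** *In both ORTHOMIN and ORTHORES, the steps with $n<d$ are well defined. For $n<d$, the residual $r^{(n)}$ is a nonzero multiple of $\tilde q^{(n)}$, and the ORTHOMIN directions $p^{(0)},\dots,p^{(n)}$ form a basis of $K_{n+1}$.*

*Proof.* We prove these statements by induction, together with

$$r^{(n)}\in v+AK_n,\qquad (K_n,Zr^{(n)})=0, \tag{5.1}$$

which is trivial for $n=0$. Suppose that the earlier steps are settled and that (5.1) holds for some $n<d$. Then $r^{(n)}\in K_{n+1}$, and $r^{(n)}\ne0$ because $v,\dots,A^nv$ are independent. By the remark after (2.5), $r^{(n)}$ is a nonzero multiple of $\tilde q^{(n)}$. In particular, $r^{(0)},\dots,r^{(n)}$ is a basis of $K_{n+1}$.

In ORTHOMIN, (2.2) determines $p^{(n)}\in r^{(n)}+K_n$. This vector extends the earlier directions to a basis of $K_{n+1}$, so it is nonzero and $\lambda_n$ is defined. Clearly $r^{(n+1)}\in v+AK_{n+1}$. Also

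$$(p^{(i)},Zr^{(n+1)})=(p^{(i)},Zr^{(n)})-\lambda_n\langle p^{(i)},p^{(n)}\rangle=0\qquad(i\le n),$$

since both terms vanish when $i<n$ and they cancel when $i=n$. This is (5.1) for $n+1$.

In ORTHORES, (2.2) applied to $Z$ determines the $\sigma_{n+1,i}$, and $(K_{n+1},Zw^{(n)})=0$. Each of $r^{(0)},\dots,r^{(n)}$ lies in $v+AK_n$, so $w^{(n)}=Ax-\tau_nv$ for some $x\in r^{(n)}+K_n$. Then $x$ is a nonzero vector of $K_{n+1}$, and

$$0=(x,Zw^{(n)})=\langle x,x\rangle-\tau_n(x,Zv).$$

Hence $\tau_n\ne0$, and $r^{(n+1)}=-w^{(n)}/\tau_n$ satisfies (5.1) for $n+1$. ∎

**THEOREM 5.2.** *Let $A$ be nonsingular, let $Z$ and $H=ZA$ be definite, and let $s\ge0$. The following are equivalent:*

(1) $A\in\mathrm{OM}(s,H)$.

(2) $A\in\mathrm{OR}(s,H)$.

(3) $A\in\widetilde{\mathrm{OD}}(s+1,Z)$.

(4) *$\bar d(A)\le s+1$ or* (1.3) *holds.*

*Proof.* Let $s<n<d$. By Lemma 5.1, each of the families $p^{(i)}$, $r^{(i)}$, and $\tilde q^{(i)}$, taken over $0\le i<n-s$, spans $K_{n-s}$. Also, $r^{(n)}$ is a nonzero multiple of $\tilde q^{(n)}$. Since $\langle x,y\rangle=(x,ZAy)$, each of (1), (2), and (3) therefore says that

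$$\big(K_{n-s}(v),\,ZA\tilde q^{(n)}\big)=0\qquad\text{for all }v\text{ and all }n\text{ with }s<n<d(v).$$

The equivalence of (3) and (4) is Theorem 2.1(2) with the definite matrix $Z$ in the role of $H$. By (2.1), this replacement does not change $A^\dagger$. ∎

Theorem 5.2 contains Theorems 5.3 and 5.7 of [7], including the exceptional cases. The main theorem of Joubert and Young now follows.

**THEOREM 5.3.** *Let $A$ be nonsingular, let $Z$ and $H=ZA$ be definite, and let $s\ge0$ satisfy $\bar d(A)>s+2$. The following are equivalent:*

(1) ORTHODIR$(s+1)\equiv$ ORTHODIR.

(2) ORTHOMIN$(s)\equiv$ ORTHOMIN.

(3) ORTHORES$(s)\equiv$ ORTHORES.

(4) *The matrix $(ZAZ^{-1})^*$ commutes with $A$ and is a polynomial in $A$ of degree at most $s$.*

*Proof.* The assumption on $\bar d(A)$ excludes the exceptional cases in Theorems 2.1(1) and 5.2, so each of (1), (2), and (3) is equivalent to (1.3). So is (4), because every polynomial in $A$ commutes with $A$. ∎
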